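# Minimax Optimal Rates for Learning a Classifier from a Mostly Dishonest Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often gathered in small batches from many contributors, most of whom may be dishonest. The standard remedy is to output a short list of classifiers, one of which is accurate. We determine the best accuracy of such a list, up to absolute constants, for every VC class and with no assumption on the data distribution. The rate is governed by the smallest of three quantities: the batch size, the logarithm of the list size, and the logarithm of the number of contributors per dimension. We also obtain the minimax rate when a small verified sample is available. Finally, under bounded label noise, we show that the recovery threshold of Meister and Valiant is reached with a number of workers linear in the number of items.

## 1 Introduction

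Many data sets are assembled from a large number of small contributions. A crowd worker labels a few images, a phone uploads a few records, and a customer rates a few products. Accounts are cheap to create, so careless or malicious contributors can outnumber the honest ones.

Suppose that each of $m$ workers submits a batch of $n$ labeled examples. A worker is honest with probability $\alpha$, in which case her batch is drawn from an unknown distribution $P$. An adversary writes all the other batches. We want a classifier whose risk under $P$ is close to the best in a class of VC dimension $d$. Typically $n$ is much smaller than $d$, so one batch is of little use by itself.

When $\alpha\le 1/2$, the adversary can imitate an honest crowd with the opposite labels, and no single answer is safe. In *list-decodable* learning one returns $L$ classifiers and asks that one of them be good [2, 3]. In *semi-verified* learning one returns a single classifier with the help of $v$ trusted examples [3].

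Classification from batches is well understood when honest workers form a large majority [10, 11]. For an honest minority there are results on linear regression [5, 7], and on recovering finitely many labels [13, 15]. To our knowledge, the optimal accuracy for a general VC class has remained open in both models.

We solve this problem. Write $\kappa=\log(1/\alpha)$. For $\alpha\le1/2$, $m\gtrsim d/\alpha^3$ and $3/(2\alpha)\le L\le e^{d/16}$, the minimax excess risk of a list is of order

$$
\min\left\{1,\ \frac{\kappa}{\sqrt{n\,\min\{n,\ \log L,\ \log(m/d)\}}}\right\}.
$$

Lists whose size does not depend on $d$ can thus go well below $1/\sqrt n$, the accuracy with which one batch evaluates one classifier. Our general statement covers all $\alpha\in(0,1)$.

The same analysis gives the semi-verified minimax rate. It contains the term $\sqrt\kappa/(nv)^{1/4}$, in which the batch size and the verified sample size enter through their product.

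We then compare these rates with the case of label noise at most $p<1/2$. Meister and Valiant [13] showed that most of $d$ unknown labels can be recovered from a constant number of verified ones exactly when $\alpha(2-2p)^n>1$. Their guarantee needs a pool of at least $d^{\,n}$ workers. We prove that $O(d)$ workers with randomly assigned items suffice at the same threshold, for every VC class.

The work closest to our main theorem is that of Chen, Compton, Kane and Li [4]. They asked whether list size can be traded for accuracy, and showed that a list of size $\exp(O(\kappa^2/\varepsilon^2))$ locates the mean of an identity-covariance Gaussian within distance $\varepsilon$. Our dependence on $L$ is the distribution-free counterpart of theirs. We obtain it from a knockout tournament played inside each batch.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, Section 4 treats bounded noise, and Section 5 discusses related work. The proofs are in the appendix.

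## 2 Background and Problem Setup

Throughout, $c,C,C_0,C_1,\dots$ are positive absolute constants, and $c,C$ may change from line to line. As usual in VC theory, we suppress questions of measurability.

### 2.1 Probabilistic Model and Minimax Errors

Let $\mathcal H$ be a class of maps $\mathcal X\to\{-1,1\}$ with VC dimension $d\ge1$. The error set of a classifier $h$ is $A_h=\{(x,y):h(x)\ne y\}$. Its excess risk is $P(A_h)-\inf_{h'\in\mathcal H}P(A_{h'})$. The class $\mathcal A=\{A_h:h\in\mathcal H\}$ has VC dimension $d$, and we write

$$
\|Q-Q'\|=\sup_{A\in\mathcal A}|Q(A)-Q'(A)|.
$$

For $t\in[m]$, let $W_t\sim\text{Bernoulli}(\alpha)$ and $Z_t^*\sim P^n$, all independent. The learner knows $\alpha$ and observes batches $Z_1,\dots,Z_m$, where $Z_t=Z_t^*$ whenever $W_t=1$. The adversary chooses the remaining batches after seeing $P$ and all the pairs $(W_t,Z_t^*)$.

We consider two minimax errors.

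- $\varepsilon_{\rm list}(L)$ is the infimum of those $\varepsilon$ for which some procedure returns at most $L$ classifiers, one of which has excess risk at most $\varepsilon$. This must hold with probability at least $0.9$ for every $P$ and every adversary.
- $\varepsilon_{\rm ver}(v)$ is defined in the same way with $L=1$, for procedures that also receive $v$ examples drawn from $P$ independently of the batches.

Our procedures return members of $\mathcal H$. Our lower bounds allow arbitrary classifiers.

### 2.2 The Knockout Estimator

Fix an integer $D\in[n]$, and put $K=2^D$ and $b=\lfloor n/D\rfloor$. Choose disjoint blocks $I_1,\dots,I_D\subset[n]$ of size $b$. For a batch $z=(z_1,\dots,z_n)$, let $B_{A,I}(z)=\sum_{l\in I}\mathbb I\{z_l\in A\}$.

A *duel* on a block $I$ is a function

$$
g(z)=\frac{1+\sin\big(\omega B_{A,I}(z)-\theta\big)}2,\qquad A\in\mathcal A,\quad 0\le\omega\le b^{-1/2},\quad\theta\in\mathbb R .
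$$

Note that $1-g$ is also a duel.

Place $K$ players at the leaves of a complete binary tree, which serves as the bracket of a knockout tournament with $D$ rounds. Two players $i<j$ can meet in only one round $r(i,j)$. A *schedule* assigns to each such pair a duel $g_{ij}$ on the block $I_{r(i,j)}$. Given a batch $z$, player $i$ beats $j$ with probability $g_{ij}(z)$, independently over pairs. Let $\varphi_i(z)$ be the probability that $i$ wins the tournament. Then $\sum_i\varphi_i(z)=1$ for every $z$, whoever wrote the batch.

Set

$$
\xi=C_1K^4\sqrt{d/m},\qquad u=\kappa+K\xi,\qquad \rho=\frac{5u}{D\sqrt b}, \tag{1}
$$

where $C_1$ is a large constant. We call a distribution $Q$ *plausible* if

$$
\frac1m\sum_{t\in[m]}\varphi_i(Z_t)\ \ge\ \alpha\,\mathbb E_{Q^n}\varphi_i-\xi\qquad\text{for every schedule and every }i\in[K]. \tag{2}
$$

The estimator selects a maximal collection of plausible distributions whose pairwise distances exceed $\rho$. For each selected $Q$, it lists an $h\in\mathcal H$ that minimizes $Q(A_h)$ to within $\rho$.

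## 3 Main Results

### 3.1 Critical Quantities

The strength of the adversary is measured by $\kappa=\log(1/\alpha)$. The resources of the learner are measured by

$$
\Lambda=\min\Big\{n,\ \log(2L),\ \log\big(2+\kappa^2m/d\big)\Big\}.
$$

The quantity $\Lambda$ is, up to a constant, the largest affordable number of rounds. Each round needs at least one example. The bracket needs at most $L+1$ players. The number of workers must support (2), whose cost grows exponentially in $D$.

Rounds are useful for the following reason. Suppose the players are distributions at mutual distance $\rho$. On its own data, each player wins a duel with probability at least $(1+c\rho\sqrt{n/D})/2$, as long as $\rho\sqrt{n/D}\le1$. The blocks are independent, so these advantages multiply, and the players' chances of winning on their own data sum to at least $\exp(c\rho\sqrt{nD})$. Plausibility limits this sum to about $1/\alpha$. Hence $\rho\lesssim\kappa/\sqrt{nD}$.

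### 3.2 Error Bounds

**Theorem 3.1 (Lists).** *Let $\alpha\in(0,1)$, $m\ge C_0d/\alpha^3$ and $L\ge\lfloor 3/(2\alpha)\rfloor$. There is a procedure returning at most $L$ classifiers such that, with probability at least $0.95$, one of them has excess risk at most*

$$
C\min\left\{1,\ \frac{\kappa}{\sqrt{n\Lambda}}+\sqrt{\frac d{mn}}\right\}.
$$

1. *Remark on the procedure.* We use the knockout estimator, except when $\kappa\ge1/10$ and $\Lambda\lesssim\kappa$. In that range a simpler test on whole batches attains the rate.

2. *Remark on the trade-off.* Let $\alpha\le1/2$. Lists of size $O(1/\alpha)$ attain error $O(\sqrt{\kappa/n})$. A smaller error $\varepsilon\ge C\kappa/n$ is attained once $L$ and $m/d$ both exceed $\exp(C\kappa^2/(n\varepsilon^2))$.

3. *Remark on an honest majority.* For $\alpha>3/4$ we may take $L=1$, which gives the rate $(1-\alpha)/\sqrt n+\sqrt{d/(mn)}$. This removes the factor $\sqrt{\log(1/(1-\alpha))}$ from the bound of [10].

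The next result concerns a single classifier chosen with verified data. For $v\ge1$, define

$$
\psi(v)=\min\left\{1,\ \sqrt{\frac dv},\ \ \frac\kappa n+\frac{\kappa}{\sqrt{n\log(m/d)}}+\frac{\sqrt\kappa}{(nv)^{1/4}}+\sqrt{\frac\kappa v}\right\}.
$$

**Theorem 3.2 (Verified Data).** *If $\alpha\le1/2$ and $m\ge C_0d/\alpha^3$, then $\varepsilon_{\rm ver}(v)\le C\psi(v)$.*

### 3.3 Lower Bounds

Both rates are sharp, even against an adversary who never sees the honest batches.

**Theorem 3.3.** *Let $\alpha\in(0,1)$, $m\ge d/\alpha^3$ and $1\le L\le e^{d/16}$. For every class of VC dimension $d$,*

$$
\varepsilon_{\rm list}(L)\ \ge\ c\min\left\{1,\ \frac{\kappa}{\sqrt{n\Lambda}}+\sqrt{\frac d{mn}}\right\}.
$$

**Theorem 3.4.** *Let $\alpha\le1/2$ and $m\ge d/\alpha^3$. For every class of VC dimension $d$ and every $v\ge1$, we have $\varepsilon_{\rm ver}(v)\ge c\,\psi(v)$.*

Some upper limit on $L$ is needed in Theorem 3.3, because a list of size $2^d$ may contain the whole class.

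Theorems 3.2 and 3.4 tell us when a mostly dishonest crowd saves verified labels. Fix a small target error $\varepsilon$, and let $m\ge C_0d/\alpha^3$. If $n\ge C\kappa/\varepsilon$ and $\log(m/d)\ge C\kappa^2/(n\varepsilon^2)$, then the necessary and sufficient number of verified examples is of order

$$
\frac1{\varepsilon^2}\min\left\{d,\ \kappa+\frac{\kappa^2}{n\varepsilon^2}\right\}.
$$

If either condition fails by a large enough constant factor, the order is $d/\varepsilon^2$, the same as with no crowd.

The lower bounds use two adversaries. The first makes a finite set of distributions produce exactly the same data, which accounts for $\log L$. The second makes $2^d$ distributions produce data equal or close to pure noise, which accounts for $n$ and $\log(m/d)$.

## 4 Comparison with Bounded Label Noise

On a crowdsourcing platform the requester usually supplies the items, and the workers supply only labels. In this *assigned model*, each worker receives $n$ items drawn independently from the marginal $P_X$ of $P$, and independently of her honesty. The adversary cannot change the items. Whether this helps depends on the noise in the honest labels.

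### 4.1 Arbitrary Noise: Assigning the Items Does Not Help

**Theorem 4.1.** *Theorems 3.3 and 3.4 remain true in the assigned model.*

In particular, lists whose size is independent of $d$ cannot guarantee error below $c\min\{1,\kappa/n\}$.

### 4.2 Bounded Noise: Linearly Many Workers Suffice

Now suppose there is a true classifier $h^*\in\mathcal H$. Given the items, each honest answer differs from $h^*$ independently with probability at most $p<1/2$. In this case the error floor disappears.

**Theorem 4.2.** *In the assigned model, assume that*

$$
\beta:=\min\{1,\ \alpha(2-2p)^n-1\}>0 .
$$

*For $\varepsilon\in(0,1/2]$, let $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$ be the least positive integer with $k\varepsilon\ge4\log(3k)$, and put $L=(3k)^n$. If*

$$
m\ge CL^6\beta^{-2}\,d,
$$

*then there is a procedure that, with probability at least $0.95$, returns fewer than $L$ classifiers, one of which satisfies $P_X(h\ne h^*)\le\varepsilon$.*

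*Given also $Cn\varepsilon^{-1}\log\varepsilon^{-1}$ correctly labeled random items, it returns one classifier with $P_X(h\neq h^*)\le4\varepsilon$, with probability at least $0.9$.*

The setting of Meister and Valiant [13] corresponds to $P_X$ uniform on $d$ items, with $\mathcal H$ the set of all labelings. They observed that the answers can be pure noise when $\alpha(2-2p)^n\le1$, so the threshold is exact. Linear growth in $d$ is also necessary, since fewer than $d/(2n)$ workers leave half of the items unseen.

The algorithm of [13] runs in linear time, but it makes adaptive queries to a pool that covers all $n$-tuples of items. Theorem 4.2 uses one non-adaptive random assignment of linear size. It makes no claim about running time.

## 5 Discussion

### 5.1 Related Work and Future Directions

Qiao and Valiant [14] introduced untrusted batches for discrete distributions. Jain and Orlitsky [10] and Konstantinov et al. [11] studied classification with an honest majority. Das et al. [5] and Diakonikolas et al. [7] gave efficient list-decoding algorithms for linear regression from batches. Steinhardt, Valiant and Charikar [15] studied how to find highly rated items with an adversarial majority of raters.

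Several of our ingredients have precedents. Comparing distributions in pairs through witness sets is the Scheffé–Yatracos method [6], and knockout tournaments have been used to speed it up [1]. Here the tournament is played on a single batch, and we use its multiplicative advantage over a random guess. Bounding a packing of plausible candidates, and hiding candidates under a common envelope, are standard in list decoding [4, 8]. Proposition A.2 adapts the former argument to batches. The relevance of the Sauer–Shelah lemma to the threshold in Theorem 4.2 was noted in [13], and the sampling step in our proof of that theorem is Dudley's [9].

Our estimators are not computationally efficient, and the best rates achievable in polynomial time are not addressed here. We have also not treated crowds with $m<C_0d/\alpha^3$, or optimized the factor $L^6$ in Theorem 4.2.

### 5.2 Learning Discrete Distributions

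The knockout estimator produces distributions before it produces classifiers. It therefore also solves the list version of the problem in [14].

**Theorem 5.1.** *Let $P$ be a distribution on $2d$ symbols. Assume $m\ge2C_0d/\alpha^3$ and $\lfloor3/(2\alpha)\rfloor\le L\le e^{d/16}$. The minimax total variation error of the best of $L$ distributions is of order $\min\{1,\ \kappa/\sqrt{n\Lambda}+\sqrt{d/(mn)}\}$.*

## Appendix A. Proofs of Theorem 3.1 and Theorem 3.2

We start with two published inequalities. The symbols $\zeta_l,\zeta_{tj}$ denote independent uniform signs.

**Lemma A.1 (VC inequality; see [16, Section 8.3]).** *If a class $\mathcal C$ of sets has VC dimension at most $V$, where $V\ge1$, then for any points $z_1,\dots,z_N$,*

$$
\mathbb E\sup_{A\in\mathcal C}\Big|\sum_{l}\zeta_l\,\mathbb I\{z_l\in A\}\Big|\le C\sqrt{VN}.
$$

*Consequently, the empirical measure $\hat P$ of $N$ i.i.d. points satisfies $\mathbb E\sup_{A\in\mathcal C}|\hat P(A)-P(A)|\le C\sqrt{V/N}$.*

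**Lemma A.2 (Vector contraction [12]).** *Let $F:\mathbb R^J\to\mathbb R$ be $\Gamma$-Lipschitz for the Euclidean norm. For any class of $\mathbb R^J$-valued functions $f$ and any points $z_t$,*

$$
\mathbb E\sup_f\sum_t\zeta_tF(f(z_t))\le\sqrt2\,\Gamma\ \mathbb E\sup_f\sum_{t,j}\zeta_{tj}f_j(z_t).
$$

We need two further lemmas, which are proved in Section A.4. For a nonempty $I\subset[n]$, put

$$
G_{A,I}=\frac{B_{A,I}-|I|P(A)}{\sqrt{|I|}}.
$$

**Lemma A.3.** *Fix a $\Gamma$-Lipschitz function $F:\mathbb R^J\to[0,1]$ and nonempty sets $S_1,\dots,S_J\subset[n]$. Let $\Phi$ consist of all functions*

$$
z\mapsto F\big((\lambda_jG_{A_j,S_j}(z)+s_j)_{j\le J}\big),\qquad A_j\in\mathcal A,\quad\lambda_j\in[0,1],\quad|s_j|\le\pi .
$$

*Then*

$$
\mathbb E\sup_{\varphi\in\Phi}\Big|\frac1m\sum_tW_t\varphi(Z_t^*)-\alpha\,\mathbb E_{P^n}\varphi\Big|\le C(1+\Gamma J)\sqrt{\frac{\alpha d}m}.
$$

**Lemma A.4.** *Suppose $\|Q-Q'\|>\rho$, and let $\gamma=\frac13\min\{1,\rho\sqrt b\}$. On any block of size $b$ there is a duel $g$ with*

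$$
\mathbb E_{Q^n}g\ge\frac{1+\gamma}2,\qquad\mathbb E_{Q'^n}g\le\frac{1-\gamma}2 .
$$

### A.1 Result for a General Number of Rounds

**Proposition A.1.** *Let $D\in[n]$, and suppose that $u=\kappa+C_132^D\sqrt{d/m}$ from (1) satisfies $5u\le D$. With probability at least $0.95$, the knockout estimator selects at most $2^D-1$ distributions, and one of them is within $\rho\le8u/\sqrt{nD}$ of $P$.*

*Proof.* We first show that $P$ is plausible. By periodicity, a duel on $I$ can be written as $\frac12(1+\sin(\lambda G_{A,I}+s))$, with $\lambda=\omega\sqrt b\in[0,1]$ and $|s|\le\pi$.

The probability $\varphi_i$ is a fixed multilinear function of the $J=\binom K2$ duel values. It takes values in $[0,1]$ on $[0,1]^J$, so its partial derivatives there are bounded by $1$ in absolute value. Lemma A.3 therefore applies with $\Gamma\le K$ and $J\le K^2$. Summing over $i\in[K]$ gives

$$
\mathbb E\max_i\sup_{\text{schedules}}\Big|\frac1m\sum_tW_t\varphi_i(Z^*_t)-\alpha\,\mathbb E_{P^n}\varphi_i\Big|\le CK^4\sqrt{d/m}.
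$$

For $C_1$ large, Markov's inequality bounds this deviation by $\xi$ with probability at least $0.95$. Since $\varphi_i(Z_t)\ge W_t\varphi_i(Z_t^*)$, the distribution $P$ satisfies (2) on that event.

We next bound the number of selected distributions. Suppose $Q_1,\dots,Q_K$ are plausible and pairwise more than $\rho$ apart. For each pair, choose the duel given by Lemma A.4. Since $\rho\sqrt b=5u/D\le1$, we have $\gamma=5u/(3D)\le1/3$.

Play this schedule on a batch drawn from $Q_i^n$. The survival of player $i$ up to round $r$, and her opponent in that round, depend only on earlier blocks and earlier coin tosses. Block $I_r$ is independent of these. Given the past and her survival, she therefore wins round $r$ with probability at least $(1+\gamma)/2$. Hence

$$
\mathbb E_{Q_i^n}\varphi_i\ge2^{-D}(1+\gamma)^D .
$$

Apply (2) to $Q_i$ with index $i$, and sum over $i$. Since $\sum_i\varphi_i=1$, we obtain $1\ge\alpha(1+\gamma)^D-K\xi$. It follows that

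$$
D\log(1+\gamma)\le\kappa+\log(1+K\xi)\le u .
$$

On the other hand, $D\log(1+\gamma)\ge3D\gamma/4=5u/4$. This is a contradiction.

So at most $K-1$ distributions are selected. When $P$ is plausible, maximality places it within $\rho$ of one of them. Finally, $b\ge n/(2D)$ gives $\rho\le8u/\sqrt{nD}$. ∎

### A.2 Result for Short Lists

**Proposition A.2.** *If $m\ge C_0d/\alpha^3$, one can select at most $\lfloor3/(2\alpha)\rfloor$ distributions so that, with probability at least $0.95$, one of them is within $C\sqrt{(1+\kappa)/n}$ of $P$.*

*Proof.* In this proof, let

$$
K=\lfloor3/(2\alpha)\rfloor+1,\qquad w=\sqrt{\tfrac12\log(20K)},\qquad\rho=\frac{2(w+1)}{\sqrt n}.
$$

Call $Q$ *admissible* if, for all $A_1,\dots,A_K\in\mathcal A$, at least $0.7\alpha m$ of the observed batches $z$ satisfy

$$
\max_j\big|B_{A_j,[n]}(z)/n-Q(A_j)\big|\le\rho/2. \tag{3}
$$

Select a maximal collection of admissible distributions with pairwise distances exceeding $\rho$.

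Suppose the collection contains $Q_1,\dots,Q_K$. Choose sets $A_{ij}=A_{ji}$ with $|Q_i(A_{ij})-Q_j(A_{ij})|>\rho$. Let $E_i$ be the set of batches satisfying (3) for $Q_i$ and the sets $(A_{ij})_{j\neq i}$. The $E_i$ are disjoint, so $0.7\alpha K\le1$. This contradicts $K>3/(2\alpha)$.

It remains to show that $P$ is admissible. Let $F(x)=\min\{1,(|x|-w)_+\}$. Hoeffding's inequality gives $\mathbb E_{P^n}F(G_{A,[n]})\le2e^{-2w^2}=1/(10K)$. Since $K\le5/(2\alpha)$ and $C_0$ is large, Lemma A.3 and Markov's inequality yield

$$
\sup_{A\in\mathcal A}\frac1m\sum_tW_t\,\mathbb I\{|G_{A,[n]}(Z_t^*)|>w+1\}\le\frac{\alpha}{5K}
$$

with probability at least $0.975$. By Chebyshev's inequality, $\sum_tW_t\ge0.9\alpha m$ with probability at least $0.975$. On both events, any $K$ sets exclude at most $0.2\alpha m$ honest batches from (3) with $Q=P$. Thus $P$ is admissible, and it lies within $\rho$ of a selected distribution. ∎

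### A.3 Proofs of the Theorems

*Proof of Theorem 3.1.* If $\|Q-P\|\le\rho$ and $h$ minimizes $Q(A_h)$ to within $\rho$, then $h$ has excess risk at most $3\rho$. It is therefore enough to list a distribution close to $P$. Let $C_2\ge200$ be a large constant.

*Case 1: $\Lambda\ge C_2(1+\kappa)$.* Take $D=\lfloor\Lambda/10\rfloor\ge\Lambda/20$. Then $D\le n$ and $2^D\le(2L)^{1/10}\le L+1$.

We have $\kappa^2m/d\ge e^\Lambda-2\ge e^\Lambda/2$ and $32^D\le e^{0.35\Lambda}$. For $C_2$ large, it follows that

$$
C_132^D\sqrt{d/m}\le\sqrt2\,C_1\kappa e^{-0.15\Lambda}\le\kappa .
$$

Hence $u\le2\kappa$ and $5u\le\Lambda/20\le D$. Proposition A.1 gives distance $C\kappa/\sqrt{n\Lambda}$.

*Case 2: $\Lambda<C_2(1+\kappa)$ and $\kappa\ge1/10$.* Proposition A.2 gives distance $C\sqrt{(1+\kappa)/n}$, which is at most a constant times $\kappa/\sqrt{n\Lambda}$.

*Case 3: $\Lambda<C_2(1+\kappa)$ and $\kappa<1/10$.* Take $D=1$. For $C_0$ large we have $u\le1/5$. Proposition A.1 returns one distribution, within $C(\kappa+\sqrt{d/m})/\sqrt n$ of $P$. This suffices because $\Lambda\le2C_2$. ∎

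*Proof of Theorem 3.2.* Empirical risk minimization on the verified sample alone attains $C\sqrt{d/v}$, by Lemma A.1. For the last expression in $\psi(v)$, set

$$
\Lambda_1=\kappa\max\{1,\sqrt{v/n}\},\qquad L=\lceil\tfrac32e^{\Lambda_1}\rceil. \tag{4}
$$

Then $L\ge3/(2\alpha)$ and $\log(2L)\asymp\Lambda_1$. Since $\alpha\le1/2$ and $m/d\ge\alpha^{-3}$, we also have

$$
\log(2+\kappa^2m/d)\asymp\log(m/d),\qquad\sqrt{d/m}\le C\kappa/\sqrt{\log(m/d)}. \tag{5}
$$

Form the list of Theorem 3.1, and return its member with the fewest mistakes on the verified sample. By Hoeffding's inequality and a union bound, this step adds at most $C\sqrt{\Lambda_1/v}$ to the error, with probability at least $0.95$. The total error is at most

$$
C\left(\frac\kappa n+\frac\kappa{\sqrt{n\log(m/d)}}+\frac{\kappa}{\sqrt{n\Lambda_1}}+\sqrt{\frac{\Lambda_1}v}\right).
$$

To finish, note that

$$
\frac\kappa{\sqrt{n\Lambda_1}}\le\sqrt{\frac{\Lambda_1}v}=\max\left\{\sqrt{\frac\kappa v},\ \frac{\sqrt\kappa}{(nv)^{1/4}}\right\}, \tag{6}
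$$

where the inequality is an equality when $v\ge n$. ∎

### A.4 Proofs of the Auxiliary Lemmas

*Proof of Lemma A.3.* Let $X_\varphi$ be the centered quantity inside the absolute value, and fix $\varphi_0\in\Phi$. We have

$$
\sup_\varphi|X_\varphi|\le\sup_\varphi X_\varphi+\sup_\varphi(-X_\varphi)+|X_{\varphi_0}|,
$$

and $\mathbb E|X_{\varphi_0}|\le\sqrt{\alpha/m}$.

Let $N=\sum_tW_t$. Symmetrize, and then apply Lemma A.2 to the indices with $W_t=1$. Each of the two one-sided suprema has expectation at most

$$
\frac{2\sqrt2\,\Gamma}m\sum_{j\le J}\mathbb E\left[\sup_{A\in\mathcal A}\Big|\sum_{t:W_t=1}\zeta_{tj}G_{A,S_j}(Z_t^*)\Big|+\pi\sqrt N\right].
$$

Condition on the $W_t$ and the signs. The inner sum is $|S_j|^{-1/2}$ times a signed sum of $N|S_j|$ independent centered indicators. A second symmetrization and Lemma A.1 bound its expected supremum by $C|S_j|^{-1/2}\sqrt{dN|S_j|}=C\sqrt{dN}$. The lemma follows from $\mathbb E\sqrt N\le\sqrt{\alpha m}$. ∎

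*Proof of Lemma A.4.* Since $1-g$ is a duel whenever $g$ is, we may assume that some $A\in\mathcal A$ satisfies $q-q'>\rho$, where $q=Q(A)$ and $q'=Q'(A)$. Put

$$
\omega=\min\Big\{\frac1{\sqrt b},\ \frac1{b(q-q')}\Big\},\qquad x=b\omega(q-q')=\min\{\sqrt b\,(q-q'),\,1\}.
$$

If $B\sim\text{Binomial}(b,s)$, then $\mathbb Ee^{\mathrm i\omega B}=\chi(s)^b$, where $\chi(s)=1-s+se^{\mathrm i\omega}$. We have

$$
|\chi(s)|^2=1-2s(1-s)(1-\cos\omega)\in[1-\omega^2/4,\ 1].
$$

Thus $|\chi(s)|^b\ge(1-b\omega^2/4)^{1/2}\ge\sqrt3/2$.

The phase $\vartheta(s)=b\arg\chi(s)$ has derivative $b\sin\omega/|\chi(s)|^2$. Because $\omega\le1$, this derivative lies in $[0.84\,b\omega,\ 4b\omega/3]$. Therefore $\Delta=(\vartheta(q)-\vartheta(q'))/2$ lies in $[0.42x,\ 2/3]$, and $\sin\Delta\ge0.4x$.

Take $\theta=(\vartheta(q)+\vartheta(q'))/2$. The mean of $\sin(\omega B-\theta)$ equals $|\chi(q)|^b\sin\Delta$ at $s=q$, and $-|\chi(q')|^b\sin\Delta$ at $s=q'$. Both have absolute value at least $0.2\sqrt3\,x\ge x/3\ge\gamma$. ∎

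## Appendix B. Proofs of Theorem 3.3 and Theorem 3.4

Identify $d$ points shattered by $\mathcal H$ with $[d]$. For $\sigma\in\{-1,1\}^d$ and $\tau\in(0,1]$, define

$$
P_\sigma(x,y)=\frac{1+\tau\sigma_xy}{2d}.
$$

Under $P_\sigma$, a classifier $h$ has excess risk $\tau\,\mathrm{Ham}(h,\sigma)/d$, where $\mathrm{Ham}$ is the Hamming distance on $[d]$.

Let $U$ be uniform on $[d]\times\{-1,1\}$, so that $\mathrm{KL}(P_\sigma\|U)\le\tau^2$. In this appendix, batch densities and expectations are taken with respect to $U^n$. The density of $P_\sigma^n$ is $\ell_\sigma=\prod_{l\le n}(1+\tau\sigma_{x_l}y_l)$. For $r>0$,

$$
\mathbb E[\ell_\sigma^r\mid x_1,\dots,x_n]\le\cosh(r\tau)^n\le e^{r^2n\tau^2/2}. \tag{7}
$$

If a probability density $f$ satisfies $f\ge\alpha\ell_\sigma$, the adversary can make the batches i.i.d. with density $f$. It does so by drawing each dishonest batch independently from $(f-\alpha\ell_\sigma)/(1-\alpha)$.

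By symmetry and Hoeffding's inequality, every $h$ satisfies

$$
2^{-d}\,\big|\{\sigma:\mathrm{Ham}(h,\sigma)<d/4\}\big|\le\min\{1/2,\ e^{-d/8}\}. \tag{8}
$$

We use Fano's inequality in the following form.

**Lemma B.1.** *Let the data have law $\mathbb M_\sigma$, where $\sigma$ ranges over a finite set. Suppose each fixed output is successful for at most a fraction $\pi_0\le1/2$ of the $\sigma$. Suppose also that some $\mathbb M_0$ satisfies $\mathrm{KL}(\mathbb M_\sigma\|\mathbb M_0)\le0.4\log(1/\pi_0)$ for all $\sigma$. Then every procedure succeeds with probability less than $0.9$ for some $\sigma$.*

*Proof.* Draw $\sigma$ uniformly. With data from $\mathbb M_0$, the success probability is at most $\pi_0$. Suppose it is at least $0.9$ with data from $\mathbb M_\sigma$. The binary entropy is below $0.33$ on $[0.9,1]$. By data processing, the average divergence is then at least $0.9\log(1/\pi_0)-0.33>0.4\log(1/\pi_0)$, a contradiction. ∎

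The next two lemmas describe the two adversaries. Write $\Lambda_m=\log(2+\kappa^2m/d)$.

**Lemma B.2.** *Let $\Sigma\subset\{-1,1\}^d$ have $M\ge2$ elements. If $M\le1/\alpha$, or if $\tau\le\kappa/\sqrt{2n\log M}$, then a single probability density $f$ satisfies $f\ge\alpha\ell_\sigma$ for all $\sigma\in\Sigma$.*

**Lemma B.3.** *Let $m\ge d/\alpha^3$, and suppose*

$$
\tau\le\max\left\{\frac\kappa n,\ \frac{\kappa}{10\sqrt{n\Lambda_m}},\ \frac1{10}\sqrt{\frac d{mn}}\right\}. \tag{9}
$$

*Then for each $\sigma$ there is a probability density $f_\sigma\ge\alpha\ell_\sigma$ whose KL divergence from $U^n$ is at most $d/(100m)$.*

*Proof of Theorem 3.3.* First let $\tau$ be the largest number in $(0,1]$ satisfying (9), and use the adversary of Lemma B.3. The divergence of all the data from $U^{nm}$ is at most $d/100$.

Call a list successful if it contains a classifier with excess risk below $\tau/4$. By (8), we may take $\pi_0=\min\{1/2,e^{-d/16}\}$. This is immediate for $L=1$. For $L\ge2$, it follows from $Le^{-d/8}\le e^{-d/16}\le1/L$. Since $0.4\log(1/\pi_0)\ge d/40$, Lemma B.1 gives $\varepsilon_{\rm list}(L)\ge\tau/4$.

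Next, by (8) and greedy selection, there are at least $\max\{2,e^{d/8}\}$ sign vectors with pairwise Hamming distances at least $d/4$. We call them codewords. Since $L\le e^{d/16}$, we can choose $M=2L$ of them. Let

$$
\tau=\min\{1,\ \kappa/\sqrt{2n\log(2L)}\}.
$$

By Lemma B.2, the adversary can give the data the same law for all $M$ codewords. A classifier has excess risk below $\tau/8$ for at most one codeword. Lemma B.1 with $\pi_0=1/2$ gives $\varepsilon_{\rm list}(L)\ge\tau/8$.

The larger of the two bounds has the claimed order. ∎

*Proof of Theorem 3.4.* The verified sample adds at most $v\tau^2$ to each divergence, with reference law $U^v$.

In the first construction above, require also that $\tau\le\frac1{10}\sqrt{d/v}$. The total divergence is then at most $d/50$, and Lemma B.1 still applies. Using (5), we obtain

$$
\varepsilon_{\rm ver}(v)\ge c\min\left\{1,\ \sqrt{\frac dv},\ \frac\kappa n+\frac\kappa{\sqrt{n\log(m/d)}}\right\}. \tag{10}
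$$

In the second construction, take $\Lambda_1\ge\log 2$ from (4), and set

$$
M=\min\big\{\lfloor e^{\Lambda_1}\rfloor,\ \lceil e^{d/8}\rceil\big\}\ge2,\qquad\tau=\tfrac12\min\big\{1,\sqrt{(\log M)/v}\big\}.
$$

If $v\le n$, then $M\le1/\alpha$. If $v>n$, then (6) gives

$$
\tau\le\frac12\sqrt{\frac{\Lambda_1}v}=\frac{\kappa}{2\sqrt{n\Lambda_1}}\le\frac\kappa{\sqrt{2n\log M}}.
$$

In both cases Lemma B.2 makes the law of the batches the same for all $M$ codewords. The remaining divergence is at most $v\tau^2\le\frac14\log M$.

Lemma B.1 with $\pi_0=1/M$ gives $\varepsilon_{\rm ver}(v)\ge\tau/8$. Since $\log M\ge c\min\{\Lambda_1,d\}$,

$$
\varepsilon_{\rm ver}(v)\ge c\min\big\{1,\sqrt{d/v},\sqrt{\Lambda_1/v}\big\}.
$$

Combining this with (6) and (10) proves the theorem. ∎

*Proof of Lemma B.2.* Let $\ell^*=\max_{\sigma\in\Sigma}\ell_\sigma$ and $S=\mathbb E[\ell^*\mid x_1,\dots,x_n]$. Clearly $S\le M$. We claim that also

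$$
S\le\exp\big(\tau\sqrt{2n\log M}\big).
$$

Let $r=\sqrt{2\log M/(n\tau^2)}$. If $r<1$, the claim follows from $S\le M$. If $r\ge1$, Jensen's inequality and (7) give $S\le(Me^{r^2n\tau^2/2})^{1/r}$, which is the claim.

Under either hypothesis, then, $\alpha S\le1$. Take $f=\alpha\ell^*+1-\alpha S$. ∎

*Proof of Lemma B.3.* If $\tau\le\kappa/n$, then $\alpha\ell_\sigma\le\alpha(1+\tau)^n\le1$, and we take $f_\sigma=1$. If $\tau\le\frac1{10}\sqrt{d/(mn)}$, we take $f_\sigma=\ell_\sigma$, whose divergence is at most $n\tau^2$.

In the remaining case, $s:=\tau\sqrt n\le\kappa/(10\sqrt{\Lambda_m})$. Put

$$
e_+=(\alpha\ell_\sigma-1)_+,\qquad e_-=(1-\alpha\ell_\sigma)_+,\qquad f_\sigma=1+e_+-\frac{\mathbb Ee_+}{\mathbb Ee_-}\,e_- .
$$

Since $\mathbb Ee_-=\mathbb Ee_++1-\alpha$, the ratio lies in $[0,1]$. Hence $f_\sigma\ge\alpha\ell_\sigma$ and $\mathbb Ef_\sigma=1$. The functions $e_+$ and $e_-$ have disjoint supports, so

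$$
\mathbb E(f_\sigma-1)^2\le\mathbb Ee_+^2\left(1+\frac{\mathbb Ee_-^2}{(1-\alpha)^2}\right).
$$

We claim that $\mathbb Ee_-^2\le4(1-\alpha)^2$. For $\alpha\le1/2$ this follows from $e_-\le1$. For $\alpha>1/2$ we have $s\le\kappa\le1$ and $\alpha\kappa\le1-\alpha$, so

$$
\mathbb Ee_-^2\le(1-\alpha)^2+\alpha^2\big((1+\tau^2)^n-1\big)\le(1-\alpha)^2+2\alpha^2s^2\le3(1-\alpha)^2 .
$$

It remains to bound $\mathbb Ee_+^2$. We have $\Lambda_m\ge\log2$, and $m\ge d/\alpha^3$ implies $\Lambda_m\ge\kappa/2$. Thus $r:=\kappa/s^2\ge2$. Bernoulli's inequality gives $(x-1)_+^2\le4r^{-2}x^r$ for $x\ge0$. By (7),

$$
\mathbb Ee_+^2\le\frac4{r^2}e^{-r\kappa+r^2s^2/2}=\frac{4s^4}{\kappa^2}e^{-\kappa^2/(2s^2)}\le10^{-3}\kappa^2e^{-\Lambda_m}\le10^{-3}\frac dm .
$$

Therefore $\mathbb E(f_\sigma-1)^2\le d/(200m)$. This $\chi^2$ divergence bounds the KL divergence. ∎

## Appendix C. Proofs of Theorem 4.1, Theorem 4.2 and Theorem 5.1

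*Proof of Theorem 4.1.* Every density $f$ used in Appendix B satisfies $\mathbb E[f\mid x_1,\dots,x_n]=1$. In Lemma B.2 this holds by construction. In Lemma B.3, the density depends only on the products $\sigma_{x_l}y_l$, which are independent of the items under $U^n$.

Hence, for each tuple of items, $(f-\alpha\ell_\sigma)/(1-\alpha)$ is a conditional density for the labels. A dishonest worker can sample from it on the items she is assigned. ∎

*Proof of Theorem 4.2.* Write $X_t\in\mathcal X^n$ and $Y_t\in\{-1,1\}^n$ for the items and answers of worker $t$. For $x\in\mathcal X^n$, let $h(x)$ denote the vector of labels.

Put $a=\alpha(1-p)^n$. Given the items, each worker is honest and entirely correct with probability at least $a$, independently of the other workers. By thinning these events, we obtain i.i.d. Bernoulli$(a)$ variables $V_t$, independent of the items, such that $V_t=1$ implies $Y_t=h^*(X_t)$.

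For $\mathbf h=(h_1,\dots,h_L)\in\mathcal H^L$, let $T(\mathbf h)$ be the set of $x\in\mathcal X^n$ for which $h_1(x),\dots,h_L(x)$ include all $2^n$ patterns. Let

$$
T_i(\mathbf h)=\{x\in T(\mathbf h):h_i(x)\ne h_j(x)\text{ for all }j<i\}.
$$

Each $x\in T(\mathbf h)$ belongs to exactly $2^n$ of the sets $T_i(\mathbf h)$, one for each pattern.

*Step 1: separated classifiers shatter many tuples.* We claim that if $P_X(h_i\ne h_j)\ge\varepsilon/2$ for all $i\ne j$, then

$$
P_X^n(T(\mathbf h))\ge\frac1{2L}. \tag{11}
$$

Draw $nk$ independent items. A given pair of classifiers agrees on all of them with probability at most $e^{-nk\varepsilon/2}\le L^{-2}$. So the $L$ label vectors are distinct with probability at least $1/2$.

We have $L>(ek)^n\ge\sum_{j\le n}\binom{nk}j$. When the vectors are distinct, the Sauer–Shelah lemma therefore shows that some $n$ positions are shattered. A union bound gives $\binom{nk}nP_X^n(T(\mathbf h))\ge1/2$, and (11) follows.

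*Step 2: uniform convergence.* Let $\mathcal T$ be the class of all sets $T(\mathbf h)$ and $T_i(\mathbf h)$. On $N\ge d$ tuples it has at most $(L+1)(eNn/d)^{dL}$ traces, again by the Sauer–Shelah lemma. Its VC dimension is thus at most $CdL\log(2nL)\le C'dL^2$. The disagreement sets $\{h\ne h'\}$ have VC dimension at most $Cd$.

Let $\nu$ be the empirical distribution of the tuples $X_t$, and let $\nu_1$ be that of their first items. Put $\eta=\beta/(10L^2)$. We have $L\ge1/\varepsilon$ and $m\ge CL^6\beta^{-2}d$. By Lemma A.1 and Markov's inequality, the following hold with probability at least $0.95$, for all $T\in\mathcal T$ and $h,h'\in\mathcal H$:

$$
|\nu(T)-P_X^n(T)|\le\eta,\qquad\Big|\frac1m\sum_tV_t\,\mathbb I\{X_t\in T\}-aP_X^n(T)\Big|\le\eta,
$$

$$
|\nu_1(h\ne h')-P_X(h\ne h')|\le\varepsilon/4 .
$$

We work on this event.

*Step 3: the list.* Call $h\in\mathcal H$ *supported* if

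$$
\frac1m\sum_t\mathbb I\{X_t\in T,\ Y_t=h(X_t)\}\ge a\,\nu(T)-2\eta\qquad\text{for all }T\in\mathcal T. \tag{12}
$$

Return a maximal collection of supported classifiers whose pairwise disagreements under $\nu_1$ exceed $3\varepsilon/4$. By Step 2, $h^*$ is supported. Hence some listed $h$ satisfies $P_X(h\ne h^*)\le\varepsilon$.

Suppose the list contains $h_1,\dots,h_L$. Their pairwise disagreements under $P_X$ exceed $\varepsilon/2$. By (11),

$$
\nu(T(\mathbf h))\ge\frac1{2L}-\eta\ge\frac2{5L}.
$$

For each $t$, the events $\{X_t\in T_i(\mathbf h),\,Y_t=h_i(X_t)\}$, $i\in[L]$, are disjoint, and each implies $X_t\in T(\mathbf h)$. Apply (12) to $h_i$ and $T_i(\mathbf h)$, and sum over $i$. This gives

$$
\nu(T(\mathbf h))\ge a2^n\,\nu(T(\mathbf h))-2L\eta .
$$

Since $a2^n-1\ge\beta$, we conclude that $\nu(T(\mathbf h))\le2L\eta/\beta=1/(5L)$, a contradiction. So the list has fewer than $L$ members.

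*Step 4: selection.* Take $C\varepsilon^{-1}\log L=O(n\varepsilon^{-1}\log\varepsilon^{-1})$ verified items. By the multiplicative Chernoff bounds and a union bound, two statements hold together with probability at least $0.95$. The good member of the list has empirical error at most $2\varepsilon$. Every member with error above $4\varepsilon$ has empirical error above $2\varepsilon$. The member with the fewest mistakes therefore has error at most $4\varepsilon$. ∎

*Proof of Theorem 5.1.* Propositions A.1 and A.2 use no property of $\mathcal A$ other than its VC dimension. Take $\mathcal A$ to be all subsets of the alphabet. Its VC dimension is $2d$, and $\|\cdot\|$ is the total variation distance. The proof of Theorem 3.1 gives the upper bound, since replacing $d$ by $2d$ changes the rate by a constant factor.

For the lower bound, identify the alphabet with $[d]\times\{-1,1\}$. If $Q$ is within $\varepsilon$ of $P$ in total variation, then the Bayes classifier of $Q$ has excess risk at most $2\varepsilon$ under $P$. Now apply Theorem 3.3 to the class of all labelings of $[d]$. ∎
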